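\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\co}{\operatorname{co}}
\title{Stationary Distributions and Mean Fields Realizable by Iterate-Dependent Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which set-valued maps $x\mapsto D(x)$ are the stationary distributions of a continuous iterate-dependent transition kernel on a compact metric space. Convex compact values and a closed graph, the properties used in stochastic approximation, are not enough. We enlarge $D$ to a hull of possibly infinite measures by taking multiples, sums, minima, differences and limits. We prove that $D$ is realizable if and only if every non-zero measure in the hull at $x$ dominates a positive multiple of an element of $D(x)$. The criterion becomes explicit for measures of full support and for a single Feller kernel with finitely many ergodic measures. On the other hand, realizability is not a Borel property on any uncountable state space. As an application, we fix a continuous single-valued drift on a state space without isolated points. We show that every Marchaud map lying in the interior of its convex hull is the mean field for some Markov noise.
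\end{abstract}

\section{Introduction}
A stochastic approximation scheme with iterate-dependent Markov noise updates $X_n\in\R^d$ by
\begin{equation}\label{rec}
X_{n+1}=X_n+a(n)\left(h(X_n,S_n)+M_{n+1}\right).
\end{equation}
Here $M_{n+1}$ is additive noise, and $S_{n+1}$ is drawn from a probability measure $\Pi(X_n,S_n)$ on a compact metric space $\cS$. The analysis in \cite{bmp} requires each frozen chain $\Pi(x,\cdot)$ to have one stationary distribution. Borkar \cite{borkar} showed that continuity of $\Pi$ is enough, if the limiting o.d.e.\ is replaced by a differential inclusion. Yaji and Bhatnagar \cite{yb} then replaced $h$ by a set-valued map $H$. They proved that the interpolated iterates form an asymptotic pseudotrajectory of
\begin{equation}\label{di}
\frac{dx}{dt}\in\hat H(x):=\bigcup_{\mu\in D_\Pi(x)}\int_\cS H(x,s)\,\mu(ds),
\end{equation}
where $D_\Pi(x)$ is the set of stationary distributions of $\Pi(x,\cdot)$. Mean fields of this kind also appear in work on stability \cite{rb}, on two timescales \cite{yb2} and on mirror descent \cite{pb}.

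The kernel enters \eqref{di} only through $D_\Pi$. Two properties of this map are used in \cite{yb}: its values are non-empty, convex and compact, and its graph is closed. From them it is deduced that $\hat H$ is a Marchaud map, that is, it has the same two properties and grows at most linearly. It is natural to ask for the converses. Which maps $D$ are of the form $D_\Pi$? Given the drift, which inclusions can be obtained by choosing the noise? The first question is also the design problem for a sampler that must vary continuously with the iterate while its target degenerates.

The closest results that we know concern a single deterministic map. Its invariant measures form a Choquet simplex \cite{phelps}. Downarowicz \cite{down} showed that every metrizable simplex occurs, up to affine homeomorphism. Ibarluc\'ia and Melleray \cite{im} characterized the actual sets of invariant measures of minimal homeomorphisms of the Cantor space. Kucherenko and Wolf \cite{kw} obtained every compact convex subset of $\R^d$ as the set of averages of some continuous function over a shift. We know of no characterization for Feller kernels, even without a parameter.

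In this paper we characterize the maps $D_\Pi$ on an arbitrary compact metric space (Theorem \ref{main}). Suppose that stationary distributions at nearby iterates are multiplied by large constants. Their limits are infinite measures which record the relative sizes of vanishing masses, and the limiting kernel must respect these measures. We show that the constraints generated in this way are the only ones. The main idea is to use them to order the continuous functions on $\cS$, to build kernels of finite rank by convex duality, and to refine these into exact kernels. The use of duality with a cone closed under minima goes back to Choquet and Deny \cite{cd} and Strassen \cite{strassen}. The additional task here is to obtain a \emph{continuous} kernel that fixes all the prescribed measures exactly and fixes no others.

\noindent\emph{Organization of the paper:}

Section \ref{prob} states the problem and the criterion. Section \ref{back} collects facts on infinite measures and on selections. Section \ref{hull} studies the hull and proves necessity. Section \ref{constr} constructs the kernel and ends with the main result. Section \ref{cases} treats three cases with explicit answers, and Section \ref{borel} shows that no Borel criterion covers the general case. Section \ref{app} returns to the inclusion \eqref{di}, and Section \ref{concl} lists some questions left open.

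\section{Problem and assumptions}\label{prob}
Let $\cP(\cS)$ be the probability measures on $\cS$ with the weak topology. Let $\cC$ be the real continuous functions on $\cS$ with the supremum norm, and $\cC_+$ the non-negative ones. We write $[f]_\epsilon:=\max(f-\epsilon,0)$ and $\tau(f):=\int f\,d\tau$, with $0\cdot\infty=0$. Partitions of unity on $\cS$ are finite and continuous.

A \emph{continuous kernel} is a continuous map $\Pi:\R^d\times\cS\to\cP(\cS)$, as in assumption (A2) of \cite{yb}. Put $\Pi_x:=\Pi(x,\cdot)$. Let $D$ assign to each $x\in\R^d$ a subset of $\cP(\cS)$, and put
\[
V(x):=\{c\mu:\ c\ge0,\ \mu\in D(x)\}.
\]
We say that $\Pi$ \emph{preserves} $D$ if $D(x)\subseteq D_\Pi(x)$ for every $x$. It \emph{realizes} $D$ if equality holds for every $x$.

\begin{definition}[extended measure]
An extended measure is a $[0,\infty]$-valued Borel measure $\tau$ on $\cS$ such that each point either has infinite mass or has a neighbourhood of finite mass. Points of the first kind are \emph{poles}. We write $\tau_n\to\tau$ if
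\begin{equation}\label{conv}
\limsup_n\tau_n([f]_\epsilon)\le\tau(f)\le\liminf_n\tau_n(f)\qquad\text{for all }f\in\cC_+,\ \epsilon>0.
\end{equation}
\end{definition}

The set $Z(\tau)$ of poles is closed, and $\tau$ is a Radon measure on its complement. By compactness, $\tau$ is finite exactly when it has no poles. For closed $Z$, we denote by $\infty_Z$ the extended measure with pole set $Z$ and no mass elsewhere. Sums and positive multiples of extended measures are extended measures. So is $\tau-\mu$ for finite $\mu\le\tau$, and so is the minimum
\[
(\tau_1\wedge\dots\wedge\tau_k)(A):=\inf\Big\{\sum_i\tau_i(A_i):\ (A_i)\text{ is a Borel partition of }A\Big\}.
\]
For finite $\cS$, an extended measure is a vector in $[0,\infty]^\cS$, and all these notions are coordinatewise.

\begin{definition}[hull]
A family $(\cE(x))_{x\in\R^d}$ of sets of extended measures is \emph{stable} if, for every $x$,
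\begin{itemize}
\item[(H1)] $V(x)\subseteq\cE(x)$;
\item[(H2)] if $\sigma,\tau\in\cE(x)$ and $c>0$, then $c\tau$, $\sigma+\tau$ and $\sigma\wedge\tau$ belong to $\cE(x)$;
\item[(H3)] if $\tau\in\cE(x)$, $\mu\in V(x)$ and $\mu\le\tau$, then $\tau-\mu\in\cE(x)$;
\item[(H4)] if $x_n\to x$, $\tau_n\in\cE(x_n)$ and $\tau_n\to\tau$, then $\tau\in\cE(x)$.
\end{itemize}
The \emph{hull} $\cE_D$ is the smallest stable family, namely the intersection of all of them.
\end{definition}

The hull is defined from $D$ alone. We shall show that the following assumptions characterize realizability.
\begin{itemize}
\item[(D1)] For every $x$, the set $D(x)$ is non-empty, convex and compact.
\item[(D2)] For every $x$ and every non-zero $\tau\in\cE_D(x)$, there is a non-zero $\mu\in V(x)$ with $\mu\le\tau$.
\end{itemize}

Assumption (D1) holds for every $D_\Pi$ and is in force from now on.

Assumption (D2) implies that $D$ has a closed graph (Lemma \ref{finite}). To verify it, one exhibits any stable family with the stated domination property. To refute it, one derives a single offending measure from (H1)--(H4).

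For example, let $\cS=\{1,2,3\}$, $d=1$ and $D(0)=\co\{\delta_1,\delta_2\}$. For $x\ne0$ let $D(x)=\{\mu_x\}$, where
\begin{equation}\label{three}
\mu_x\propto(1,x,x)\quad(x>0),\qquad \mu_x\propto(|x|,1,|x|)\quad(x<0).
\end{equation}
The graph is closed, and each $D(x)$ separately is the stationary set of a stochastic matrix. However, $\cE_D(0)$ contains the limits $(\infty,1,1)$ and $(1,\infty,1)$. It therefore contains their minimum $(1,1,1)$, and then $\delta_3$ by (H3). Thus (D2) fails. If the last coordinate in \eqref{three} is replaced by $x^2$ on both sides, the map becomes realizable (Proposition \ref{fin}).

\section{Background}\label{back}
\subsection{Extended measures and their limits}
Extended measures are the lower semicontinuous traces on $\cC$, and \eqref{conv} is the convergence studied by Elliott, Robert and Santiago \cite{ers}. The facts that we need are elementary and are proved in Appendix \ref{appx}.

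\begin{lemma}[extended measures]\label{ext}\hfill
\begin{itemize}
\item[(i)] $\sigma\le\tau$ if and only if $\sigma(f)\le\tau(f)$ for all $f\in\cC_+$. Also $\tau(f)=\sup\{m(f):m\le\tau,\ m\text{ finite}\}$.
\item[(ii)] For $f\in\cC_+$ and $\epsilon>0$,
\[
\inf_\theta\sum_{i=1}^k\tau_i(\theta_i[f]_\epsilon)\le(\tau_1\wedge\dots\wedge\tau_k)(f),
\]
where $\theta$ ranges over partitions of unity. If the $\tau_i$ are finite, this also holds for $\epsilon=0$.
\item[(iii)] Every sequence has a convergent subsequence. Limits preserve order, and hence are unique. If $\tau_n\to\tau$, then $\tau_n(1)\to\tau(1)$.
\item[(iv)] Weak convergence of finite measures implies \eqref{conv}. As $t\downarrow0$, $t\tau\to\infty_{Z(\tau)}$. For finite $\mu$, $t\mu\to\infty_{\supp\mu}$ as $t\uparrow\infty$.
\end{itemize}
\end{lemma}

\subsection{Feller kernels and continuous selections}
Distances between finite measures are taken in the norm
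\[
\|m\|_{BL}:=\sup\{|m(f)|:\ \|f\|\le1,\ \operatorname{Lip}(f)\le1\}.
\]
It metrizes the weak topology on the compact set of sub-probability measures. For a continuous map $A$ from $\cS$ to measures, put $Af(s):=A(s)(f)$ and $\|A\|_*:=\sup_s\|A(s)\|_{BL}$. We call $A(s)$ a \emph{row} of $A$.

A \emph{Feller kernel} is a continuous map $P:\cS\to\cP(\cS)$. The Feller kernels form a convex set $\mathbb K$ that is complete for $\|\cdot\|_*$, and so a closed convex subset of a Banach space. Continuous kernels are the same as continuous maps $\R^d\to\mathbb K$. Every Feller kernel on a non-empty compact metric space has a stationary distribution, by the Krylov--Bogolyubov theorem. For $\mu,\nu\in\cP(\cS)$ and $0<t\le1$,
\begin{equation}\label{uniq}
\mu P=\mu,\quad \nu=(1-t)\nu P+t\mu\quad\Longrightarrow\quad\nu=\mu.
\end{equation}
Indeed, $\nu-\mu=(1-t)(\nu-\mu)P$, and $P$ does not increase total variation.

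We use two classical theorems.

\begin{lemma}[selection and extension]\label{sel}\hfill
\begin{itemize}
\item[(i)] \emph{(Michael \cite{michael})} A lower semicontinuous map from a metric space to the non-empty closed convex subsets of a Banach space has a continuous selection through any given point of its graph.
\item[(ii)] \emph{(Dugundji \cite{dug})} A continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously to the whole space, with values in the same convex set.
\end{itemize}
\end{lemma}

\section{The hull and its properties}\label{hull}
We first show that the hull constrains every kernel that preserves $D$. Call $\tau$ \emph{excessive} for $P\in\mathbb K$ if $\tau(Pf)\le\tau(f)$ for all $f\in\cC_+$. A finite excessive measure is invariant, since $\tau P\le\tau$ and the two sides have equal mass.

\begin{lemma}[necessity]\label{nec}
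If a continuous kernel $\Pi$ preserves $D$, then every $\tau\in\cE_D(x)$ is excessive for $\Pi_x$. If $\Pi$ realizes $D$, then (D2) holds.
\end{lemma}
\begin{proof}
We check that the excessive measures of the $\Pi_x$ form a stable family. Properties (H1) and (H3), and closure under sums and multiples, are immediate.

Let $\tau_1,\tau_2$ be excessive for $P=\Pi_x$, and put $\sigma=\tau_1\wedge\tau_2$. For every partition of unity $(\theta_1,\theta_2)$,
\[
\sigma(P[f]_\epsilon)\le\sum_i\tau_i\big(P(\theta_i[f]_\epsilon)\big)\le\sum_i\tau_i(\theta_i[f]_\epsilon).
\]
Lemma \ref{ext}(ii) gives $\sigma(P[f]_\epsilon)\le\sigma(f)$. Letting $\epsilon\downarrow0$ shows that $\sigma$ is excessive.

Next let $x_n\to x$ and $\tau_n\to\tau$, with $\tau_n$ excessive for $\Pi_{x_n}$. Put $g=\Pi_x[f]_\epsilon$. For $\eta>0$ and large $n$ we have $[g]_\eta\le\Pi_{x_n}[f]_\epsilon$. Hence
\[
\tau([g]_\eta)\le\liminf_n\tau_n([g]_\eta)\le\limsup_n\tau_n([f]_\epsilon)\le\tau(f).
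\]
Letting $\eta\downarrow0$ and then $\epsilon\downarrow0$ gives (H4).

Now suppose that $\Pi$ realizes $D$, and let $\tau\in\cE_D(x)$ be non-zero. If $\tau$ is finite, it is invariant and lies in $V(x)$. Otherwise $Z=Z(\tau)$ is non-empty, and $\infty_Z\in\cE_D(x)$ by Lemma \ref{ext}(iv). Apply its excessivity to $f=\operatorname{dist}(\cdot,Z)$. This gives $\Pi(x,s)(Z)=1$ for all $s\in Z$. So $Z$ carries a stationary distribution $\mu$, and $\mu\le\infty_Z\le\tau$.
\end{proof}

From here until Theorem \ref{main} we assume (D2) and write $\cE=\cE_D$.

\begin{lemma}[finite elements]\label{finite}\hfill
\begin{itemize}
\item[(i)] The finite elements of $\cE(x)$ are exactly those of $V(x)$. In particular $D$ has a closed graph.
\item[(ii)] For every $\tau\in\cE(x)$, $\ \tau(1)=\sup\{\mu(1):\mu\in V(x),\ \mu\le\tau\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\tau\in\cE(x)$ be finite. The compact set $\{\mu\in V(x):\mu\le\tau\}$ has an element $\mu$ of largest mass. If $\tau\ne\mu$, then by (H3) and (D2) some non-zero $\mu'\in V(x)$ satisfies $\mu+\mu'\le\tau$. Since $\mu+\mu'\in V(x)$, this is a contradiction. The graph of $D$ is now closed by (H4).

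(ii) For finite $\tau$ use (i). Otherwise apply (D2) to $\infty_{Z(\tau)}\in\cE(x)$. Every multiple of the resulting $\mu$ lies below $\tau$.
\end{proof}

For $f,g\in\cC_+$ define
\[
f\preceq_x g\quad\Longleftrightarrow\quad\tau(f)\le\tau(g)\ \text{ for all }\tau\in\cE(x).
\]
The next lemma shows that this relation survives a small change of $x$ once $f$ is lowered slightly.

\begin{lemma}[persistence]\label{pers}
If $f\preceq_{x_0}g$ and $\epsilon>0$, then $[f]_\epsilon\preceq_xg$ for all $x$ near $x_0$.
\end{lemma}
\begin{proof}
Otherwise $f\neq0$, and after rescaling there are $x_n\to x_0$ and $\tau_n\in\cE(x_n)$ with $\tau_n(g)\le1\le\tau_n([f]_\epsilon)$. A subsequential limit $\tau$ lies in $\cE(x_0)$. By \eqref{conv} it satisfies $\tau(g)\le1\le\tau([f]_{\epsilon/2})$. But $f\ge(1+\eta)[f]_{\epsilon/2}$ for $\eta=\epsilon/(2\|f\|)$. Hence $\tau(f)>\tau(g)$, a contradiction.
\end{proof}

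All the functions needed later will come from the following lemma.

\begin{lemma}[duality]\label{dual}
Fix $x$, functions $g_1,\dots,g_k\in\cC_+$ and a non-empty convex set $\Psi\subseteq\cC_+^k$. Suppose that
\begin{equation}\label{hyp}
\inf_{\psi\in\Psi}\sum_im_i(\psi_i)\le\sum_i\tau_i(g_i)
\end{equation}
whenever $\tau_i\in\cE(x)$ and the $m_i\le\tau_i$ are finite measures. Then for each $\epsilon>0$ there is $\psi\in\Psi$ with $[\psi_i]_\epsilon\preceq_xg_i$ for all $i$.
\end{lemma}
\begin{proof}
The set $K_i:=\{f\in\cC:f^+\preceq_xg_i\}$ is convex and contains all non-positive functions. Suppose the conclusion fails. Then $\Psi$ misses the open convex set $\prod_i(K_i+\{\|u\|<\epsilon\})$. The Hahn--Banach theorem gives signed measures $m_i$, not all zero, with
\begin{equation}\label{sep}
\inf_{\psi\in\Psi}\sum_im_i(\psi_i)\ge\sum_i\alpha_i+\epsilon\sum_i|m_i|(\cS),\qquad\alpha_i:=\sup_{f\in K_i}m_i(f)\ge0.
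\end{equation}
Each $\alpha_i$ is finite, so each $m_i$ is non-negative.

Fix $i$ and $\beta>\alpha_i$. Let $B$ be the set of finite measures lying below some $\tau\in\cE(x)$ with $\tau(g_i)\le\beta$. This set is convex and contains $0$. It is sequentially weakly closed, by Lemma \ref{ext}(iii), (H4) and \eqref{conv}. The cone of finite non-negative measures is weak$^*$ closed and metrizable, so $B$ is weak$^*$ closed.

We claim that $m_i\in B$. If not, separation and rescaling give $f\in\cC$ with
\[
\sup_{m\in B}m(f)\le\beta<m_i(f).
\]
Restricting measures to $\{f>0\}$ does not leave $B$, so $\sup_{m\in B}m(f^+)\le\beta$. By Lemma \ref{ext}(i), $\tau(f^+)\le\beta$ for every $\tau\in\cE(x)$ with $\tau(g_i)\le\beta$. Since $\cE(x)$ is a cone, $f^+\preceq_xg_i$. Then $m_i(f)\le\alpha_i<\beta$, which is false. This proves the claim.

Thus there are $\tau_i\in\cE(x)$ with $\tau_i\ge m_i$ and with $\tau_i(g_i)$ exceeding $\alpha_i$ by as little as we please. Now \eqref{hyp} contradicts \eqref{sep}.
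\end{proof}

\section{Construction of the kernel}\label{constr}
Define
\[
\cK(x):=\{P\in\mathbb K:\ Pf\preceq_xf\text{ for all }f\in\cC_+\}.
\]
This set is convex, contains the identity, and is closed by Fatou's lemma. Each $P\in\cK(x)$ fixes every element of $D(x)$. Together with Lemma \ref{nec}, this shows that the continuous selections of $\cK$ are exactly the continuous kernels that preserve $D$. We have to show that there are enough of them.

\subsection{Preliminaries}
\begin{lemma}[splitting and filling]\label{split}
Fix $x$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] If $f\preceq_xg_1+\dots+g_k$ with $g_i\in\cC_+$, there are $f_i\preceq_xg_i$ with $f-\epsilon\le\sum_if_i\le f$.
\item[(ii)] Let $(\phi_i)_{i\le k}$ be a partition of unity, and let $l_i\preceq_x\phi_i$ with $\sum_il_i\le1$. Then there are $\psi_i\preceq_x\phi_i$ with $\psi_i\ge l_i-\epsilon$ and $1-\epsilon\le\sum_i\psi_i\le1$.
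\end{itemize}
\end{lemma}
\begin{proof}
In both parts we verify \eqref{hyp} and apply Lemma \ref{dual} with $\epsilon/k$. Given $m_i\le\tau_i$, put $\sigma=\bigwedge_i\tau_i\in\cE(x)$. Let $\theta$ range over partitions of unity.

(i) Take $\Psi=\{(\theta_if)_i\}$. By Lemma \ref{ext}(ii), the infimum in \eqref{hyp} is at most
\[
\Big(\bigwedge_im_i\Big)(f)\le\sigma(f)\le\sum_i\sigma(g_i)\le\sum_i\tau_i(g_i).
\]

(ii) Put $r=1-\sum_il_i$, and take $\Psi=\{(l_i+\theta_ir)_i\}$ and $g_i=\phi_i$. We may assume that $\sum_i\tau_i(\phi_i)<\infty$. This sum bounds $\sigma(1)$, so $\sigma\in V(x)$ by Lemma \ref{finite}. Hence $\tau_i-\sigma\in\cE(x)$. The infimum in \eqref{hyp} is at most
\[
\sum_i\tau_i(l_i)+\sigma(r)=\sum_i(\tau_i-\sigma)(l_i)+\sigma(1)\le\sum_i(\tau_i-\sigma)(\phi_i)+\sigma(1)=\sum_i\tau_i(\phi_i).\qedhere
\]
\end{proof}

\begin{definition}[$\delta$-scheme]
A \emph{$\delta$-partition} is a partition of unity $(\phi_i)_{i\le k}$ whose members are non-zero and have supports of diameter at most $\delta$, together with points $s_i\in\supp\phi_i$. A \emph{$\delta$-scheme at $x$} is a map $A(s)=\sum_i\psi_i(s)\delta_{s_i}$, built on a $\delta$-partition, with
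\[
\psi_i\preceq_x\phi_i,\qquad1-\delta\le\sum_i\psi_i\le1.
\]
\end{definition}

A scheme is a kernel of finite rank that may lose a little mass. We now correct it to an exact kernel.

\begin{lemma}[correction]\label{corr}
For every $\delta$-scheme $A$ at $x$ there is $P\in\cK(x)$ with $\|P-A\|_*\le10\delta$.
\end{lemma}
\begin{proof}
We first find a $\delta/2$-scheme $A'$ with $\|A'-A\|_*\le5\delta$. Let $(\chi_j)$ be a $\delta/2$-partition. The non-zero products $\phi_{ij}=\phi_i\chi_j$, with any points $s_{ij}$ in their supports, form another one. Let $N$ be their number.

Lemma \ref{split}(i) gives $l_{ij}\preceq_x\phi_{ij}$ with $0\le\psi_i-\sum_jl_{ij}\le\delta/k$. In particular $1-2\delta\le\sum_{i,j}l_{ij}\le1$. Apply Lemma \ref{split}(ii) with $\epsilon=\delta/(2N)$. The resulting functions $\psi_{ij}$ define a $\delta/2$-scheme $A'$, and
\[
\sum_{i,j}|\psi_{ij}-l_{ij}|\le\sum_{i,j}(\psi_{ij}-l_{ij})+2N\epsilon\le3\delta.
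\]
If $\|f\|\le1$ and $\operatorname{Lip}(f)\le1$, then
\[
|Af-A'f|\le\sum_i\Big(\psi_i-\sum_jl_{ij}\Big)+\sum_{i,j}|f(s_i)-f(s_{ij})|\,l_{ij}+\sum_{i,j}|\psi_{ij}-l_{ij}|\le5\delta.
\]

Repeating this step gives $2^{-n}\delta$-schemes $A_n$ that converge in $\|\cdot\|_*$. Their limit $P$ is a Feller kernel within $10\delta$ of $A$.

Let $f\in\cC_+$, $\epsilon>0$ and $\tau\in\cE(x)$. For large $n$, uniform continuity of $f$ shows that the data $(\phi_i,s_i,\psi_i)$ of $A_n$ satisfy $[f]_\epsilon(s_i)\phi_i\le f\phi_i$. Hence
\[
\tau(A_n[f]_\epsilon)=\sum_i[f]_\epsilon(s_i)\,\tau(\psi_i)\le\sum_i[f]_\epsilon(s_i)\,\tau(\phi_i)\le\tau(f).
\]
Fatou's lemma in $n$, followed by $\epsilon\downarrow0$, gives $\tau(Pf)\le\tau(f)$.
\end{proof}

\subsection{Main result -- Realization theorem}
Two properties of $\cK$ remain to be proved. The first lets us vary a kernel continuously with $x$.

\begin{proposition}\label{lsc}
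The map $\cK$ is lower semicontinuous.
\end{proposition}
\begin{proof}
Let $P\in\cK(x_0)$ and take a $\delta$-partition $(\phi_i)_{i\le k}$. Put $\psi_i=[P\phi_i]_{\delta/k}$. By Lemma \ref{pers}, these functions define a $\delta$-scheme $A$ at every $x$ near $x_0$. Also $\|A-P\|_*\le2\delta$. By Lemma \ref{corr}, each such $\cK(x)$ has an element within $12\delta$ of $P$.
\end{proof}

The second supplies kernels that send every state close to $D(x)$ in one step.

\begin{proposition}\label{retr}
For every $x$ and $\delta>0$, some $P\in\cK(x)$ has all its rows within $12\delta$ of $D(x)$.
\end{proposition}
\begin{proof}
Take a $\delta$-partition $(\phi_i)_{i\le k}$. Let $\Delta$ be the convex set of vectors $(\mu(\phi_i))_{i\le k}$ with $\mu\in D(x)$. Let $\Psi$ be the set of continuous maps $\cS\to\Delta$. It is enough to verify \eqref{hyp} with $g_i=\phi_i$. Indeed, Lemma \ref{dual} then gives $\psi\in\Psi$ such that the $[\psi_i]_{\delta/k}$ define a $\delta$-scheme. Its rows are within $2\delta$ of $D(x)$, and Lemma \ref{corr} applies.

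Let $m_i\le\tau_i\in\cE(x)$ be given. Choose a sequence $c^j\in\Delta$ such that, for every $c\in\Delta$ and $\eta>0$, some $c^j$ satisfies $c^j\le(1+\eta)c$ coordinatewise. It suffices to take a countable dense subset among the vectors of $\Delta$ with each given pattern of zeros. Put
\[
\sigma_n:=\bigwedge_{j\le n}\sum_ic^j_i\tau_i\in\cE(x).
\]
Use the maps $\psi=\sum_{j\le n}\theta_jc^j$, with $\theta$ a partition of unity. Lemma \ref{ext}(ii) shows that the infimum in \eqref{hyp} is at most $\sigma_n(1)$. Let $\sigma\in\cE(x)$ be a subsequential limit of the decreasing sequence $\sigma_n$. By Lemma \ref{ext}(iii), the infimum is at most $\sigma(1)$, and $\sigma\le\sum_ic_i\tau_i$ for every $c\in\Delta$. In view of Lemma \ref{finite}(ii), it remains to prove that
\begin{equation}\label{jensen}
\mu\in V(x),\quad\mu\le\sum_ic_i\tau_i\ \text{ for all }c\in\Delta\quad\Longrightarrow\quad\mu(1)\le\sum_i\tau_i(\phi_i).
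\end{equation}

Put $u_i=\infty$ on $Z(\tau_i)$. Off $Z(\tau_i)$, let $u_i$ be the density of the part of $\tau_i$ that is absolutely continuous with respect to $\mu$. Then $u_i\mu\le\tau_i$, and $\tau_i\wedge t\mu=\min(u_i,t)\mu$ for $t\ge0$. Moreover, for each $c\in\Delta$,
\begin{equation}\label{ae}
\sum_ic_iu_i\ge1\qquad\mu\text{-a.e.}
\end{equation}
To see this, take the set where \eqref{ae} fails and remove a $\mu$-null set carrying the singular parts. The remaining set $E$ contains no pole of any $\tau_i$ with $c_i>0$. So $\mu(E)\le\int_E\sum_ic_iu_i\,d\mu$, which forces $\mu(E)=0$.

Let $\mathcal G$ consist of the Borel sets $G$ with $1_G\mu\in V(x)$. By Lemma \ref{finite}(i), $V(x)$ is closed under minima, non-negative differences and weak limits. Hence $\mathcal G$ is a $\sigma$-algebra. Each $u_i$ is $\mathcal G$-measurable, because
\[
1_{\{u_i>t\}}\mu=\lim_{\eta\downarrow0}\eta^{-1}\big(\tau_i\wedge(t+\eta)\mu-\tau_i\wedge t\mu\big).
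\]

Fix $\eta>0$. Partition $\cS$ into countably many sets $G\in\mathcal G$ on which each $u_i$ is identically $0$, is identically $\infty$, or varies by a factor of at most $1+\eta$. If $\mu(G)>0$, then $1_G\mu/\mu(G)\in D(x)$. So the vector $c_i=\mu(1_G\phi_i)/\mu(G)$ lies in $\Delta$. Choose $s\in G$ at which \eqref{ae} holds for this $c$. Then
\[
(1+\eta)\int_G\sum_iu_i\phi_i\,d\mu\ge\mu(G)\sum_ic_iu_i(s)\ge\mu(G).
\]
Sum over $G$, use $u_i\mu\le\tau_i$, and let $\eta\downarrow0$. This proves \eqref{jensen}.
\end{proof}

Let $\mathbb I$ be the set of continuous kernels that preserve $D$, with the topology of locally uniform convergence. It is non-empty, convex and completely metrizable.

\begin{theorem}[Realization]\label{main}
Let $D$ satisfy (D1). The following are equivalent.
\begin{itemize}
\item[(i)] Some continuous kernel realizes $D$.
\item[(ii)] $D$ satisfies (D2).
\item[(iii)] The kernels that realize $D$ form a dense $G_\delta$ subset of $\mathbb I$.
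\end{itemize}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma \ref{nec}. Assume (ii).

We first construct $R^j\in\mathbb I$, $j\ge1$, with the following property, along any subsequence of indices:
\begin{equation}\label{Rj}
\text{if $x_j\to x$ and $\nu_j\in\cP(\cS)$, then every limit point of $\nu_jR^j_{x_j}$ lies in $D(x)$.}
\end{equation}
Fix $j$ and $y\in\R^d$. Propositions \ref{lsc} and \ref{retr} and Lemma \ref{sel}(i) give $\Pi^y\in\mathbb I$ such that the rows of $\Pi^y_y$ are within $1/j$ of $D(y)$. For $x$ in a small open ball about $y$, of radius less than $1/j$, the rows of $\Pi^y_x$ are within $2/j$ of $D(y)$. Take a locally finite partition of unity $(\alpha_y)$ on $\R^d$ subordinate to these balls, and put $R^j_x=\sum_y\alpha_y(x)\Pi^y_x$. Then every $\nu R^j_x$ is within $2/j$ of
\[
\co\bigcup_{\|y-x\|<1/j}D(y).
\]
Since $D$ has a closed graph and $\cP(\cS)$ is compact, $D$ is upper semicontinuous. Its values are convex, so \eqref{Rj} follows.

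Let $\rho(x,\nu)$ be the distance from $(x,\nu)$ to the graph of $D$. Put
\[
\mathbb I_n:=\{\Pi\in\mathbb I:\ \rho(x,\nu)<1/n\text{ whenever }\|x\|\le n\text{ and }\nu\in D_\Pi(x)\}.
\]
Stationarity passes to limits, so by compactness the complement of $\mathbb I_n$ is closed. The intersection of the $\mathbb I_n$ is the set of kernels that realize $D$. By Baire's theorem it suffices to show that each $\mathbb I_n$ is dense.

Let $\Pi\in\mathbb I$ and $0<t<1$. Each kernel $(1-t)\Pi+tR^j$ lies in $\mathbb I$ and is uniformly within $2t$ of $\Pi$. Suppose that none of them lies in $\mathbb I_n$. Then there are $\|x_j\|\le n$ and $\nu_j\in\cP(\cS)$ with
\[
\rho(x_j,\nu_j)\ge1/n,\qquad\nu_j=(1-t)\nu_j\Pi_{x_j}+t\,\nu_jR^j_{x_j}.
\]
Passing to a subsequence and using \eqref{Rj}, we obtain $\nu=(1-t)\nu\Pi_x+t\mu$ with $\mu\in D(x)$ and $\rho(x,\nu)\ge1/n$. But $\nu=\mu$ by \eqref{uniq}, a contradiction.
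\end{proof}

Taking $D$ constant in $x$ characterizes the stationary sets of single Feller kernels.

\section{Full support, finitely many ergodic measures and finite state cases}\label{cases}
\subsection{Stationary distributions of full support}
Here the only condition beyond those used in \cite{yb} is the classical lattice property.

\begin{theorem}[full support]\label{full}
Suppose that (D1) holds and that every element of every $D(x)$ has support $\cS$. Then $D$ is realizable if and only if its graph is closed and $(\mu-\nu)^+\in V(x)$ for all $x$ and all $\mu,\nu\in V(x)$.
\end{theorem}
\begin{proof}
Since $(\mu-\nu)^+=\mu-\mu\wedge\nu$, necessity follows from Lemmas \ref{nec} and \ref{finite}(i).

Conversely, the stated condition makes $V(x)$ closed under non-negative differences and under minima. Hence the family $V(x)\cup\{\infty_\cS\}$ satisfies (H1)--(H3). Consider $c_n\mu_n$ with $\mu_n\in D(x_n)$ and $x_n\to x$. Along a subsequence, $c_n\to c\in[0,\infty]$ and $\mu_n\to\mu\in D(x)$. If $c<\infty$, the limit is $c\mu$. If $c=\infty$, the limit is $\infty_\cS$, because $\mu(f)>0$ for every non-zero $f\in\cC_+$. So the family is stable, and (D2) holds.
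\end{proof}

\subsection{Finitely many ergodic measures}
\begin{theorem}[prescribed ergodic measures]\label{erg}
Let $\mu_1,\dots,\mu_k\in\cP(\cS)$ be distinct, with supports $F_1,\dots,F_k$. They are exactly the extreme stationary distributions of some Feller kernel if and only if
\begin{itemize}
\item[(i)] they are mutually singular;
\item[(ii)] $\mu_i(F_j)\in\{0,1\}$ for all $i,j$;
\item[(iii)] every non-empty intersection of some of the $F_j$ contains some $F_i$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $D\equiv\co\{\mu_1,\dots,\mu_k\}$. Suppose that $D$ is realizable and that the $\mu_i$ are extreme. If $m\le\mu_i$ lies in the hull, then $m$ and $\mu_i-m$ lie in $V$. So $m$ is a multiple of $\mu_i$. Taking $m=\mu_i\wedge\mu_j$ gives (i). The hull contains $\infty_{F_j}$ by Lemma \ref{ext}(iv), and taking $m=\mu_i\wedge\infty_{F_j}=1_{F_j}\mu_i$ gives (ii). Applying (D2) to a minimum of measures $\infty_{F_j}$ gives (iii).

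Conversely, assume (i)--(iii). By (i), the $\mu_i$ are the extreme points of $D$. Let $\mathcal L$ be the finite family generated by $\emptyset,F_1,\dots,F_k$ under unions and intersections. Each $F\in\mathcal L$ has $\mu_i(F)\in\{0,1\}$, and each non-empty one contains some $F_i$. Consider the measures
\[
\tau=\infty_F+\sum_{i:\,\mu_i(F)=0}c_i\mu_i,\qquad F\in\mathcal L,\quad0\le c_i<\infty.
\]
Record $c_i=\infty$ when $\mu_i(F)=1$. This family is closed under multiples and sums. By (i), the minimum of two members has data $F\cap F'$ and $\min(c_i,c_i')$. Likewise, subtracting $\sum_ib_i\mu_i\le\tau$ replaces $c_i$ by $c_i-b_i\ge0$.

Any sequence of members has a subsequence with $F$ constant and with each coefficient convergent in $[0,\infty]$. Its limit is again a member, with $F$ enlarged by those $F_i$ whose coefficient tends to $\infty$. So the family is stable. Each non-zero member dominates a positive multiple of some $\mu_i$, and Theorem \ref{main} applies.
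\end{proof}

For instance, the uniform laws on $[0,\frac12]$ and $[\frac12,1]$ cannot be the only ergodic measures of a Feller kernel on $[0,1]$. Together with $\delta_{1/2}$, they can.

\subsection{Finite state noise with one degenerate iterate}
For the next case Lemma \ref{nec} and a direct construction suffice. Convergence of the conditional laws on recurrent classes is familiar from the theory of nearly decomposable chains \cite{sa}.

\begin{proposition}\label{fin}
Let $\cS$ be finite. Suppose that $D(x)=\{\mu_x\}$ for $x\ne0$, where $\mu_x$ is strictly positive and continuous on $\R^d\setminus\{0\}$. Then $D$ is realizable if and only if there is a partition $B_1,\dots,B_k$ of $\cS$ such that the limits $\pi_j=\lim_{x\to0}\mu_x(\,\cdot\mid B_j)$ exist and $D(0)=\co\{\pi_1,\dots,\pi_k\}$.
\end{proposition}
\begin{proof}
Given the partition, put $t=\min(\|x\|,1)$. For $s\in B_j$ set $\Pi(0,s)=\pi_j$ and
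\[
\Pi(x,s)=(1-t)\mu_x(\,\cdot\mid B_j)+t\mu_x\qquad(x\ne0).
\]
This kernel is continuous, and it realizes $D$ by \eqref{uniq}.

Conversely, let $\Pi$ realize $D$. Let $C_j$ be the recurrent classes of $P=\Pi_0$, with stationary laws $\pi_j$. Form the sets $B_j\supseteq C_j$ by assigning each transient state to one class that it can reach. Let $\tau$ be a limit of $\mu_{x_n}/\mu_{x_n}(B_j)$ with $x_n\to0$. It is excessive for $P$, so $\tau(P^m1_{C_j})\le\tau(C_j)\le1$ for all $m$. Since $P^m1_{C_j}=1$ on $C_j$, this forces $\tau(B_j\setminus C_j)=0$. Thus the restriction of $\tau$ to $B_j$ is an excessive probability measure for the chain on $C_j$, and it equals $\pi_j$.
\end{proof}

\section{Absence of a Borel criterion}\label{borel}
The hull is obtained by iterating (H2)--(H4) with no bound on the number of rounds. One may hope for a criterion like Proposition \ref{fin} in general, involving only countably many limits and inequalities. We show that there is none, even with one degenerate iterate. A related transfinite iteration occurs in the theory of continuous selections \cite{brown}.

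For a closed set $Y\subseteq\cS$ and a continuous path $\gamma:[0,\infty)\to\cP(\cS)$, define
\[
D_\gamma(x):=\{\gamma(1/\|x\|)\}\quad(x\ne0),\qquad D_\gamma(0):=\cP(Y).
\]
The paths form a Polish space under locally uniform convergence.

\begin{theorem}[no Borel criterion]\label{nonborel}
If $\cS$ is uncountable, there is a closed set $Y\subseteq\cS$ for which $\{\gamma:D_\gamma\text{ is realizable}\}$ is not Borel.
\end{theorem}
\begin{proof}
Let $W$ be the set of finite words over $\{0,1,2,\dots\}$. A \emph{tree} is a non-empty subset of $W$ closed under taking prefixes. The trees with an infinite branch form a non-Borel subset of the compact space of trees \cite[Theorem 27.1]{kechris}. We construct a continuous map $T\mapsto\gamma_T$ such that $D_{\gamma_T}$ is realizable exactly when $T$ has an infinite branch.

Let $X$ be the set of finite and infinite words. Identify it with the Cantor space by sending $(n_1,n_2,\dots)$ to $0^{n_1}10^{n_2}1\cdots$, padding finite words with zeros. Then $wn\to w$ as $n\to\infty$, and the words with a given prefix form a clopen set. Since $\cS$ is uncountable, it contains two disjoint Cantor sets. Identify one with $X$. In the other choose $Y=\{y_w:w\in W\}\cup\{y_\infty\}$, a sequence of distinct points together with its limit $y_\infty$.

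Given $T$, let $T^*$ consist of the words that dominate, coordinatewise, a word of $T$ of the same length. Let $Y_w$ consist of the points $y_u$, for $u$ a proper prefix of $w$, together with $y_\infty$ if $w\in T^*$. Then $1\le|Y_w|\le|w|+1$. Let $\nu_w$ be uniform on $Y_w$.

List the words as $w_0,w_1,\dots$, each occurring infinitely often, and put $\epsilon_j=2^{-j-1}/(|w_j|+1)$. Define $\gamma_T$ by linear interpolation between the values
\[
\gamma_T(3j)=\gamma_T(3j+2)=\nu_{w_j},\qquad\gamma_T(3j+1)=(1-\epsilon_j)\nu_{w_j}+\epsilon_j\delta_{w_j}.
\]
Whether $w\in T^*$ depends on finitely many coordinates of $T$. Hence $T\mapsto\gamma_T$ is continuous.

\emph{Suppose that $\Pi$ realizes $D_{\gamma_T}$.} Put $P=\Pi_0$. When $w_j=w$ and $\|x\|=1/(3j+1)$, stationarity forces $\Pi(x,w)$ to be carried by $\{w\}\cup Y_w$. By continuity the same holds for $P(w)$.

Call $w$ \emph{good} if $P(w)(\{y_\infty\})>0$. Good words lie in $T^*$. The empty word is good, since otherwise its Dirac mass would be stationary for $P$. Let $w$ be good. Take an open neighbourhood $G$ of $y_\infty$ that misses $X$ and the points $y_u$ for all prefixes $u$ of $w$, including $w$. For large $n$ we have $P(wn)(G)>0$. The only point of $G$ that $P(wn)$ can charge is $y_\infty$, so $wn$ is good.

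Hence there is an infinite word with all its finite prefixes in $T^*$. The words of $T$ that it dominates form an infinite, finitely branching tree. By K\"onig's lemma, $T$ has an infinite branch.

\emph{Suppose that $T$ has an infinite branch $b$.} Define $f:X\to Y$ as follows. If $z_i\ge b_i$ for all coordinates of $z$, put $f(z)=y_\infty$. Otherwise put $f(z)=y_u$, where $u$ is the longest prefix of $z$ with that property. The set $f^{-1}(y_u)$ is either empty or consists of the words beginning with $un$ for some $n<b_{|u|+1}$. It is clopen, so $f$ is continuous. Also $f(w)\in Y_w$ for all $w\in W$.

By Lemma \ref{sel}(ii) there is a Feller kernel $P:\cS\to\cP(Y)$ with $P(z)=\delta_{f(z)}$ on $X$ and $P(y)=\delta_y$ on $Y$. Its stationary set is $\cP(Y)$.

For $r\in[3j,3j+2]$ write $w=w_j$ and $\gamma_T(r)=(1-\epsilon)\nu_w+\epsilon\delta_w$. Put $q=\epsilon|Y_w|/(1-\epsilon)\le2^{-j}$. Fix a continuous $\chi_j:\cS\to[0,1]$ equal to $1$ at $f(w)$ and to $0$ on the rest of $\{w\}\cup Y_w$. Set
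\[
P_r(s)=(1-q\chi_j(s))P(s)+q\chi_j(s)\delta_w.
\]
Under $\gamma_T(r)$, this kernel moves mass $\epsilon$ from $w$ to $f(w)$, moves the same mass back, and moves nothing else. For all other $r$ put $P_r=P$.

Then $P_r$ fixes $\gamma_T(r)$, is continuous in $r$, and tends to $P$ as $r\to\infty$. Put $\Pi_0=P$. For $x\neq0$, with $r=1/\|x\|$ and $t=\min(\|x\|,1)$, put $\Pi(x,s)=(1-t)P_r(s)+t\gamma_T(r)$. This continuous kernel realizes $D_{\gamma_T}$ by \eqref{uniq}.
\end{proof}

\section{Applications}\label{app}
In this section the drift is single-valued and continuous, so $H=\{h\}$ in \eqref{di}.

\subsection{Prescribing the limiting differential inclusion}
We always have $\hat H(x)\subseteq\co h(x,\cS)$. Away from the boundary of this set, the properties of $\hat H$ proved in \cite{yb} turn out to be the only restrictions.

\begin{theorem}[mean fields]\label{mf}
Let $\cS$ have no isolated points, and let $h:\R^d\times\cS\to\R^d$ be continuous. Let $F$ have a closed graph and non-empty convex compact values $F(x)\subseteq\operatorname{int}\co h(x,\cS)$. Then there is a continuous kernel with $\hat H=F$, all of whose stationary distributions have full support.
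\end{theorem}
\begin{proof}
Let $(O_j)_{j\ge1}$ be a base of non-empty open sets. Choose inductively disjoint nowhere dense Cantor sets $C_j\subseteq O_j$, and identify each with $(\{0,1\}^d)^{\mathbb N}$. For $v\in\R^d$, let $\beta^j_v$ be the law on $C_j$ of independent bits, those in position $i\le d$ having mean $1/(1+e^{-v_i})$. Put $\beta_v=\sum_j2^{-j}\beta^j_v$. This measure has full support and is continuous in $v$. By the strong law of large numbers, there is one Borel map $\xi:\cS\to\R^d$ with $\beta_v(\xi=v)=1$ for all $v$.

For $v\in F(x)$ consider the function
\[
\theta\mapsto\log\int e^{\langle\theta,\,h(x,s)-v\rangle}\beta_v(ds).
\]
It is strictly convex and coercive, because $\beta_v$ has full support and $v\in\operatorname{int}\co h(x,\cS)$. It is also jointly continuous in $(\theta,x,v)$. So its minimizer $\theta(x,v)$ is continuous on the graph of $F$.

Let $m_{x,v}$ be the probability measure proportional to $e^{\langle\theta(x,v),h(x,\cdot)\rangle}\beta_v$. It is continuous in $(x,v)$, has full support and is carried by $\{\xi=v\}$. The first-order condition at the minimizer reads $m_{x,v}(h(x,\cdot))=v$. Define
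\[
m_{x,\lambda}:=\int m_{x,v}\,\lambda(dv),\qquad D(x):=\{m_{x,\lambda}:\lambda\in\cP(F(x))\}.
\]
The graph of $F$ over a compact set is compact. Hence $D$ satisfies (D1) and has a closed graph. The map $\xi$ shows that mutually singular mixing measures give mutually singular mixtures. Therefore
\[
(m_{x,\lambda}-m_{x,\lambda'})^+=m_{x,(\lambda-\lambda')^+}
\]
for all finite measures $\lambda,\lambda'$ on $F(x)$. By Theorem \ref{full}, $D$ is realizable. The corresponding $\hat H(x)$ is the set of barycentres of probability measures on $F(x)$, which is $F(x)$.
\end{proof}

In particular, let $F$ be any Marchaud map, with growth constant $K$. Take $h(x,s)=(1+\|x\|)g(s)$, where $g$ is continuous and $\co g(\cS)$ contains the ball of radius $K+1$ about $0$. Then $F$ is a mean field for this drift. So every inclusion \eqref{di} obtained in \cite{yb} is also the limiting inclusion of a single-valued recursion \eqref{rec} with $\cS=[0,1]$. Moreover, no frozen chain need have a proper non-empty closed absorbing set.

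Some condition on $\cS$ is needed. Extreme stationary distributions are mutually singular. So for countable $\cS$, the set $\hat H(x)$ has at most countably many extreme points.

\subsection{Equilibria that no sampler can avoid}
Suppose that a designer prescribes the laws \eqref{three} for $x\ne0$ and leaves the kernel at $0$ free. Let $h(x,1)=h(x,2)=1$ and $h(x,3)=0$. The averaged drift is positive for $x\ne0$ and tends to $1$ as $x\to0$ from either side. It therefore gives no sign of an equilibrium.

Any continuous kernel with these stationary laws has $\delta_1,\delta_2\in D_\Pi(0)$. By Lemma \ref{nec} and the computation after \eqref{three}, it also has $\delta_3\in D_\Pi(0)$. Hence $\hat H(0)=[0,1]$ for \emph{every} such kernel. The equilibrium is a rest point of the recursion as well: with $M_n=0$ and $(X_0,S_0)=(0,3)$, the iterates never move. If the mass of the third state is made proportional to $x^2$ instead, Proposition \ref{fin} gives a kernel with $\hat H(0)=\{1\}$.

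\section{Conclusions and directions for future work}\label{concl}
Conditions (D1) and (D2) describe exactly the stationary distributions that continuous iterate-dependent Markov noise can have. Under full support they reduce to convexity, a closed graph and the lattice property. In general they cannot be replaced by a Borel condition. On a state space without isolated points, the noise can produce every Marchaud mean field lying in the interior of the convex hull of the drift.

The following questions are not settled here.
\begin{itemize}
\item[(1)] Our kernels come from a category argument and have no explicit modulus of continuity. Which maps $D$ are realized by kernels that are Lipschitz in the iterate, or by reversible kernels?
\item[(2)] For finite $\cS$, is the hull reached after a number of rounds bounded in terms of $|\cS|$?
\item[(3)] On a non-compact state space, a closed absorbing set need not carry a stationary distribution. What replaces (D2) there?
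\end{itemize}

\appendix
\section{Proof of the lemma on extended measures (Lemma \ref{ext})}\label{appx}
(i) Suppose that $\sigma(f)\le\tau(f)$ on $\cC_+$. Then $\sigma$ has no poles in the open set $\cS\setminus Z(\tau)$, and $\sigma\le\tau$ there as Radon measures. Any set meeting $Z(\tau)$ has infinite $\tau$-measure, so $\sigma\le\tau$ everywhere. The converse is clear. For the formula for $\tau(f)$, use large atoms at poles and restrictions of $\tau$ to compact sets without poles.

(ii) Put $\sigma=\bigwedge_i\tau_i$ and $K=\{f\ge\epsilon\}$. We may assume that $\sigma(f)<\infty$, so that $\sigma(K)<\infty$. Given $\eta>0$, take a Borel partition $(A_i)$ of $K$ with $\sum_i\tau_i(A_i)\le\sigma(K)+\eta$. Since $\tau_i\ge\sigma$, this gives
\[
\sum_i\tau_i(f1_{A_i})\le\sigma(f)+\eta\|f\|.
\]
The set $A_i$ contains no pole of $\tau_i$. So there is an open $G_i\supseteq A_i$ with $\tau_i(G_i\setminus A_i)\le\eta$. Take $\theta$ subordinate to the cover by the sets $G_i\cup(\cS\setminus K)$. Then $\theta_i[f]_\epsilon\le f1_{G_i}$, and
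\[
\sum_i\tau_i(\theta_i[f]_\epsilon)\le\sigma(f)+(k+1)\eta\|f\|.
\]
For finite measures, replacing $[f]_\epsilon$ by $f$ adds at most $\epsilon\sum_i\tau_i(1)$. Let $\epsilon\downarrow0$.

(iii) Pass to a subsequence along which $\tau_n(G)$ converges in $[0,\infty]$ for each $G$ in a countable base. Let $O$ be the union of those $G$ for which the limit is finite. The $\tau_n$ are eventually bounded on each compact subset of $O$. So a further subsequence converges vaguely on $O$ to a Radon measure. Extend it to $\tau$ by making every point outside $O$ a pole.

If $f\in\cC_+$ is positive somewhere outside $O$, then $\tau_n(f)\to\infty=\tau(f)$. Otherwise each $[f]_\epsilon$ has compact support in $O$, and $\tau_n([f]_\epsilon)\to\tau([f]_\epsilon)$. In both cases \eqref{conv} holds.

If $\sigma_n\le\tau_n$, with limits $\sigma$ and $\tau$, then \eqref{conv} gives $\sigma([f]_\epsilon)\le\tau(f)$. Hence $\sigma\le\tau$ by (i). Convergence of the masses is \eqref{conv} with $f=1$.

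(iv) The first claim is immediate. For the others, let $Z$ be $Z(\tau)$ or $\supp\mu$ respectively. If $f$ vanishes on $Z$, the integrals of $[f]_\epsilon$ tend to $0$. If it does not, the integrals of $f$ tend to $\infty$.\qed

\end{document}
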